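# How Many Random Permutations Is a Subgroup Worth? Sharp Limits for the One-Sided Normal Two-Sample Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** A permutation test remains exact if the permutation group is replaced by a subgroup, and well-chosen subgroups have been proposed as an efficient alternative to random sampling. We determine how far this idea can go in the one-sided comparison of two normal samples of size $n/2$. We consider local alternatives and any fixed level outside an explicit finite set. With a polynomial number $M$ of draws, a Monte Carlo test loses power $1/M$ relative to the full permutation test, up to logarithmic factors. For subgroups, the loss stops decreasing.

Given a budget $n^2\le M\le\exp(n^{o(1)})$, the smallest loss of a subgroup of order at most $M$ is $n^{-2+o(1)}$ for almost all even $n$. Among all subgroups other than the alternating and symmetric groups, the smallest loss is $n^{-4+o(1)}$ for almost all even $n$. It is at least $n^{-7-o(1)}$ for all even $n$, and this exponent is attained at powers of two.

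*keywords: group-invariance test; subgroup; permutation test; Monte Carlo test; power*

## 1 Introduction

The permutation test is a standard tool for comparing two samples. It is exact whenever the pooled observations are exchangeable under the null hypothesis. Using every permutation is rarely feasible, so the analyst must choose which ones to use. This choice affects the power.

### 1.1 Current practice

The usual choice is a random sample of permutations, which preserves exactness (Dwass, 1957; Hemerik and Goeman, 2018). The power of such Monte Carlo (MC) tests is studied by Jöckel (1986), among others.

A subgroup also gives an exact test (Chung and Fraser, 1958). Koning and Hemerik (2022) propose to design the subgroup for power. Under normality, their oracle subgroups beat equally many random orthogonal transformations, but these subgroups have at most $n$ elements. For sign-flipping they construct larger subgroups, which roughly halve the required number of transformations in simulations. They leave the construction of good subgroups of other groups as an important open direction.

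Koning (2023) shows that, under normality, power is monotone along nested subgroups. Kim and Kim (2026) use marginal and pairwise assignment probabilities to characterize when a distribution over permutations retains optimal limiting power. These results do not say how much power the best subgroup of a given order loses. That rate is needed for a comparison with MC tests, whose loss also vanishes as the number of draws grows.

### 1.2 Contribution

We answer this question for the permutation group, at budgets of $n^2$ and above. The setting, specified in Section 2, is the one-sided normal two-sample problem with equal sample sizes, local alternatives and a non-exceptional level. Call a subgroup *proper* if it is neither the symmetric nor the alternating group. We obtain three sharp exponents.

| Subgroups allowed | Sample sizes | Smallest power loss | Attained by |
|---|---|---|---|
| order at most $M$, where $n^2\le M\le\exp(n^{o(1)})$ | almost all even $n$ | $n^{-2+o(1)}$ | affine maps modulo $n$ |
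| all proper subgroups | almost all even $n$ | $n^{-4+o(1)}$ | permutations preserving a partition |
| all proper subgroups | $n=2^d$, the best case | $n^{-7+o(1)}$ | affine maps of $\mathbb F_2^d$ |

Thus, for almost all even $n$, random sampling beats every proper subgroup within the same budget once that budget exceeds $n^{2+\epsilon}$. For power averaged over the level, we also prove lower bounds for general contrasts without large entries.

The proofs reduce the power loss to moments of the leak distribution of Koning and Hemerik. They rely on the classification of finite simple groups, through results quoted below.

We borrow three ideas. Proposition 1 is a quantitative form of the argument by which Cameron and Praeger (1993) bound the strength of block-transitive designs. The treatment of shifted primes in Lemma 4 follows Erdős and Wagstaff (1980). Lemma 5 uses the Fourier and decoupling method of Berkowitz (2018) and Sah and Sawhney (2022). Proofs not given in the text are in the appendix.

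## 2 Background: the two-sample comparison

Let $n$ be even, and let $\iota=n^{-1/2}(1,\dots,1,-1,\dots,-1)'$ have $n/2$ entries of each sign. We observe
$$X=\iota\mu+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I),$$
and test $\mu=0$ against $\mu>0$ with the statistic $\iota'X$. The tests below are unchanged by a common shift or rescaling of the data. We evaluate power at a fixed $\mu>0$, so the two means differ by $2\mu/\sqrt n$.

Let $\mathcal P$ be the group of permutation matrices and $\mathcal S$ a subgroup. Let $\overline P$ and $\overline S$ be uniform on these groups. The $\mathcal S$-invariance test rejects if
$$\mathbb P_{\overline S}(\iota'\overline SX>\iota'X)+V\,\mathbb P_{\overline S}(\iota'\overline SX=\iota'X)\le\alpha,$$
where $V$ is independent and uniform on $[0,1]$. This test has size exactly $\alpha$. The usual version with $V=1$ has no more power. The $M$-draw MC test replaces $\mathcal S$ by the identity and $M-1$ independent uniform permutations.

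The *loss* of a test is the power of the $\mathcal P$-invariance test minus its own power. We write $\Delta(\mathcal S)$ and $\Delta_{\rm MC}(M)$ for the two losses.

**Standing assumption.** The level $\alpha\in(0,1)$ is fixed, and $z=\Phi^{-1}(1-\alpha)$ is not a zero of the Hermite polynomials $He_1,\dots,He_7$.

This excludes finitely many levels. It allows $\alpha=.1$, $.05$, $.025$ and $.01$.

Throughout, $n$ is sufficiently large. Positive constants $c,C$ may depend on fixed parameters, but not on $n$ or $\mathcal S$. "Almost all" means outside a set of natural density zero.

## 3 Power and the leak

The leak distribution of $\mathcal S$ is the law of $\iota'\overline S\iota$. We measure it by its *excess moments*
$$e_w(\mathcal S):=\mathbb E(\iota'\overline S\iota)^w-\mathbb E(\iota'\overline P\iota)^w=\big\|\mathbb E(\overline S\iota)^{\otimes w}-\mathbb E(\overline P\iota)^{\otimes w}\big\|^2. \tag{1}$$
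The equality follows by expanding the Euclidean tensor norm.

**Theorem 1.** *Fix an integer $r\ge1$.*

*(a) $\Delta(\mathcal S)\le C\big(\max_{w\le 2r}e_w+n^{-r}\big)\log n$.*

*(b) If $\max_{w\le8}e_w\ge n^{-r}$, then $\Delta(\mathcal S)\ge c\max_{w\le8}e_w/\log^8n$.*

The same proof gives the benchmark.

**Corollary 1.** *For fixed $r$ and all $M$, we have $\Delta_{\rm MC}(M)\le C(M^{-1}+n^{-r})\log n$. If $M\le n^r$, then also $\Delta_{\rm MC}(M)\ge c/(M\log^8n)$.*

A subgroup with loss $n^{-\kappa+o(1)}$ is therefore worth $n^{\kappa+o(1)}$ random permutations.

## 4 Comparing the power of subgroup and Monte Carlo tests

The first result covers every polynomial or quasi-polynomial budget of at least $n^2$.

**Theorem 2.** *Let $M_n$ be a sequence with $n^2\le M_n\le\exp(n^{o(1)})$. For almost all even $n$,*
$$\min_{|\mathcal S|\le M_n}\Delta(\mathcal S)=n^{-2+o(1)}.$$

Removing the budget only doubles the exponent.

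**Theorem 3.** *For almost all even $n$,*
$$\min_{\mathcal S\text{ proper}}\Delta(\mathcal S)=n^{-4+o(1)}.$$

Special sample sizes admit better subgroups, but these too have a limit.

**Theorem 4.** *For all large even $n$, every proper subgroup satisfies $\Delta(\mathcal S)\ge cn^{-7}/\log^8n$. As $n\to\infty$ through powers of two,*
$$\min_{\mathcal S\text{ proper}}\Delta(\mathcal S)=n^{-7+o(1)}.$$

**Corollary 2.** *Fix $\epsilon>0$. For almost all even $n$ and every $M$ with $n^{2+\epsilon}\le M<n!/2$, the $M$-draw MC test is strictly more powerful than every subgroup test with $|\mathcal S|\le M$. With $n^{7+\epsilon}$ in place of $n^{2+\epsilon}$, this holds for all large even $n$.*

*Proof.* Apply Corollary 1 with $r=8$. For the first claim, use Theorem 2 with $M_n=n^5$ if $M\le n^5$, and Theorem 3 otherwise. For the second, use Theorem 4. ∎

## 5 Choosing a subgroup

### 5.1 Two obstructions

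A subgroup is *$t$-homogeneous* if it is transitive on the $t$-element subsets of $\{1,\dots,n\}$. Otherwise it leaves invariant some non-constant polynomial of degree at most $t$ on the possible splits of the sample. On an orbit this polynomial is constant, so it cannot have both the correct mean and the correct variance.

**Proposition 1.** *Fix $t\ge1$. If $\mathcal S$ is not $t$-homogeneous, then $\max_{w\le2t}e_w(\mathcal S)\ge cn^{-2t}$.*

The second obstruction is arithmetic. For typical $n$, a transitive group of moderate order acts on large blocks with little freedom.

**Proposition 2.** *For every $\epsilon\in(0,1)$ there is a $\delta>0$ such that the following holds outside a set of $n$ of upper density at most $\epsilon$. Every transitive $\mathcal S$ with $|\mathcal S|\le\exp(n^\delta)$ preserves a partition into $s\le n^\epsilon$ equal blocks, such that the stabilizer of a block induces at most $(n/s)^2$ permutations on it.*

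### 5.2 Examples

A permutation group may be used with any labelling of the observations that does not depend on the data. Choosing the labelling is equivalent to choosing the positions of the positive entries of $\iota$.

**Example 1.** For every even $n$, the maps $i\mapsto ai+b\pmod n$ with $\gcd(a,n)=1$ form a group of order less than $n^2$. With a uniformly random labelling, its expected loss is at most $n^{-2+o(1)}$.

**Example 2.** If $n-1$ is a prime power, the group $\mathrm{PGL}(2,n-1)$ acts on the $n$ points of the projective line and has order less than $n^3$. With a uniformly random labelling, its expected loss is $O(n^{-3}\log n)$. So the exceptional set in Theorem 2 cannot be removed.

## 6 Generalized location model

In this section, $n$ may be odd, and $\iota$ is any unit vector whose entries sum to zero and satisfy $\max_i|\iota_i|\le n^{-1/2+o(1)}$. This includes two samples of comparable size and tests for a linear trend. Let $\overline\Delta$ denote the loss averaged uniformly over $\alpha\in(0,1)$.

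**Theorem 5.** *There are constants $\kappa_w>0$, depending only on $w$ and $\mu$, such that*
$$\overline\Delta(\mathcal S)=\sum_{w\ge1}\kappa_we_w(\mathcal S).$$
*The MC test satisfies $\overline\Delta_{\rm MC}(M)\le1/(2M)$. Proper subgroups satisfy $\overline\Delta(\mathcal S)\ge cn^{-8}$ for all large $n$, and $\overline\Delta(\mathcal S)\ge cn^{-4}$ for almost all $n$. Given $M_n\le\exp(n^{o(1)})$, subgroups of order at most $M_n$ satisfy $\overline\Delta(\mathcal S)\ge n^{-2-o(1)}$ for almost all $n$.*

The identity is in the spirit of the invariance principle of Stolarsky (1973).

## 7 Discussion

For typical sample sizes, subgroups of the permutation group can match the exponent of random sampling at a budget of $n^2$. They fall behind at every larger polynomial budget. This does not exclude constant-factor gains at smaller budgets, of the kind found by Koning and Hemerik.

Sign-flipping does not face the obstruction in Proposition 1. There, linear codes with large dual distance give subgroups with the same low-degree invariants as the full group. For permutations, our results point to designs that are not subgroups, which can be made valid by the method of Ramdas et al. (2023).

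The results are asymptotic and do not locate the crossover for a particular small $n$. The budget in Theorem 2 counts group elements, rather than distinct values of the statistic. We make no claim about the exponents for two-sided tests, which may differ.

## Appendix A Proofs

A quantity is *negligible* if it is $O(n^{-A})$ for every fixed $A$. We use hypercontractivity (O'Donnell, 2014): a polynomial $f$ of degree $k$ in independent signs or standard normals satisfies $\|f\|_p\le(p-1)^{k/2}\|f\|_2$ for $p\ge2$. Consequently,
$$\mathbb P(|f|>s\|f\|_2)\le C\exp(-cs^{2/k}). \tag{2}$$

### A.1 Harmonic analysis on the set of splits

Let $U=\mathcal P\iota$, with uniform distribution $\nu_0$. For $j\le n/2$, let $H_j$ be the span of the products $\prod_{l=1}^j(u_{a_l}-u_{b_l})$ over $2j$ distinct indices.

The following facts are standard (Delsarte, 1973; Filmus, 2016). The $H_j$ are inequivalent, absolutely irreducible representations of $\mathcal P$, of dimension $d_j=\binom nj-\binom n{j-1}$. Their orthogonal sum is $L^2(\nu_0)$. The space $H_0\oplus\dots\oplus H_t$ consists of the polynomials on $U$ of degree at most $t$, and is isomorphic to the permutation representation on $t$-sets. Writing $H_j^{\mathcal S}$ for the invariant subspace, we obtain
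$$\#\{\mathcal S\text{-orbits on }t\text{-sets}\}=\sum_{j\le t}\dim H_j^{\mathcal S}. \tag{3}$$

Put $\zeta_j(u,v)=d_j^{-1}\sum_ff(u)f(v)$, summing over an $L^2(\nu_0)$-orthonormal basis of $H_j$. Then $\zeta_j(u,u)=1$ and $|\zeta_j|\le1$. Every $\mathcal P$-invariant kernel that lies in $H_j$ as a function of $v$ is a multiple of $\zeta_j$.

For any distribution $\nu$ on $U$, define
$$a_j=\mathbb E_{\nu\otimes\nu}\zeta_j(u,v),\qquad e_w=\mathbb E_{\nu\otimes\nu}(u'v)^w-\mathbb E_{\nu_0\otimes\nu_0}(u'v)^w.$$
If $\nu$ is uniform on $\mathcal S\iota$, then $e_w$ agrees with (1), and
$$a_j=d_j^{-1}\sum_ff(\iota)^2, \tag{4}$$
where $f$ now runs over an orthonormal basis of $H_j^{\mathcal S}$. Under $\nu_0\otimes\nu_0$, Hoeffding's inequality gives $\mathbb P(|u'v|>s)\le2\exp(-cns^2)$, and hence $\mathbb E(u'v)^{2r}\le Cn^{-r}$.

We also view $f\in H_j$ as the symmetric tensor with $f(u)=\langle f,u^{\otimes j}\rangle$, and write $\|f\|$ for its tensor norm. By irreducibility, $\mathbb E_{\nu_0}f^2=\lambda_j\|f\|^2$ for a constant $\lambda_j$. A defining product has $\|f\|^2=2^j/j!$. Its square equals $(4/n)^j$ with probability at least $2^{-j}$. Therefore
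$$\lambda_j\ge j!\,n^{-j}. \tag{5}$$

The kernel $(u'v)^w$ is invariant and positive semidefinite. Hence it equals $\sum_{j\le w}b_{wj}\zeta_j$, with $b_{wj}\ge0$ and $\sum_jb_{wj}=1$. Projecting $u^{\otimes w}$ and $v^{\otimes w}$ on the tensors in $H_w$ shows that
$$b_{ww}\ge\lambda_wd_w\ge1-O(w^2/n). \tag{6}$$

**Lemma 1.** *We have $e_w\le\max_{1\le j\le w}a_j$. For fixed $r$, we have $\max_{j\ge1}a_j\le C(\max_{w\le2r}e_w+n^{-r})$.*

*Proof.* The first claim follows from $e_w=\sum_{j\ge1}b_{wj}a_j$.

For the second, let $J=\lceil\log^2n\rceil$ and $m=\mathbb E_{\nu\otimes\nu}(u'v)^{2r}\le e_{2r}+Cn^{-r}$. For $j\le J$, (6) gives $a_j\le2e_j$. For $j\ge2r$, we have $e_j\le\mathbb E_{\nu\otimes\nu}(u'v)^j\le m$. This settles $j\le J$.

Let $j>J$. Averaging a defining product over the stabilizer of $u$ gives
$$\zeta_j(u,v)=\mathbb E\prod_{l=1}^j\frac{\sqrt n\,(v_{a_l}-v_{b_l})}2.$$
Here the $a_l$ and $b_l$ are sampled without replacement from the positive and negative coordinates of $u$, respectively. Every factor lies in $\{-1,0,1\}$, and the first vanishes with probability $(1-(u'v)^2)/2$.

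If $|u'v|\le1/2$, each of the first $J$ factors therefore vanishes with conditional probability at least $1/3$. So $|\zeta_j(u,v)|\le(2/3)^J$. Markov's inequality gives $a_j\le4^rm+(2/3)^J$, and the last term is negligible. ∎

### A.2 Proof of Theorem 1 and Corollary 1

In this subsection, $X\sim\mathcal N(0,I)$. Let $L(t)=\exp(\mu t-\mu^2/2)$ and $F_\nu(t)=\nu\{u:u'X>t\}$.

Write the power of a subgroup test as a null expectation weighted by $L(\iota'X)$, and average over the subgroup. The result is the expected integral of $L(u'X)$ over the top $\alpha$ of the mass of $\nu$, the uniform distribution on $\mathcal S\iota$. So the power is
$$\beta(\nu)=\mathbb E\int\min\{F_\nu(t),\alpha\}L'(t)\,dt.$$
By exchangeability, the MC test has power $\mathbb E\beta(\nu_M)$, where $\nu_M$ is the empirical distribution of $M$ independent draws from $\nu_0$. We prove Theorem 1 for $\Delta=\beta(\nu_0)-\beta(\nu)$ with arbitrary $\nu$.

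Put $F=F_{\nu_0}$, $D=F_\nu-F$ and $q=\inf\{t:F(t)\le\alpha\}$. Both $F$ and $q$ are functions of the order statistics $\mathcal O$, and $\mathbb E[D(t)\mid\mathcal O]=0$. It follows that
$$\Delta=\mathbb E\Big[\int_{-\infty}^q(\alpha-F_\nu)_+L'\,dt+\int_q^\infty(F_\nu-\alpha)_+L'\,dt\Big]. \tag{7}$$

**Lemma 2.** *For fixed $A$, there is an $\mathcal O$-measurable event $\mathcal E$ of probability at least $1-n^{-A}$ on which $q=z+o(1)$ and*
$$c(t'-t)-n^{-A}\le F(t)-F(t')\le t'-t+n^{-A}\qquad(z-2\le t\le t'\le z+2).$$

*Proof.* Let $\chi(\theta)=\mathbb E_{\nu_0}\exp(i\theta u'X)$. Its mean is $\exp(-\theta^2/2)$. As a function of $X$, it is $|\theta|/\sqrt{n-1}$-Lipschitz, because $\mathbb E_{\nu_0}uu'$ has operator norm $1/(n-1)$. By Gaussian concentration,
$$\int_{|\theta|\le\log n}|\chi(\theta)-\exp(-\theta^2/2)|\,d\theta$$
has $L^p$ norm $O(n^{-1/2}\log^2n)$ for every fixed $p$. For larger $|\theta|$ we use
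$$\mathbb E|\chi(\theta)|^2=\mathbb E_{\nu_0\otimes\nu_0}\exp\{-\theta^2(1-u'v)\}\le\exp(-\theta^2/2)+2\exp(-cn).$$

Convolve the permutation distribution with $\mathcal N(0,h^2)$, where $h=n^{-A-1}$. By Fourier inversion and Markov's inequality, the resulting density is uniformly within $n^{-1/4}$ of the standard normal density, except with negligible probability. The smoothing moves all but negligible mass by at most $h\sqrt n=o(n^{-A})$. Both claims follow. ∎

Take $A$ large in terms of $r$. On $\mathcal E$ we then have
$$|F(q)-\alpha|\le n^{-A},\qquad |F(t)-\alpha|\ge c\min(|t-q|,1)-2n^{-A}. \tag{8}$$

*Proof of Theorem 1(a).* Given $\mathcal O$, the vector $X$ is uniformly permuted. Let $g_j$ be the component of $u\mapsto\mathbb I\{u'X>t\}$ in $H_j$. Schur's lemma gives
$$\mathbb E[D(t)^2\mid\mathcal O]=\sum_{j\ge1}a_j\,\mathbb E_{\nu_0}g_j^2\le aF(t),\qquad a:=\max_{j\ge1}a_j+n^{-r}. \tag{9}$$
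We may assume $a\le1$. The positive parts in (7) are at most $(|D|-|F-\alpha|)_+$, and hence at most $\min(|D|,D^2/|F-\alpha|)$.

On $\mathcal E$, use the first bound for $|t-q|\le\sqrt a$ and the second elsewhere. By (8), (9) and $\mathbb E\int FL'=1$, the contribution is $O(a\log n)$. Off $\mathcal E$, Cauchy–Schwarz bounds the contribution by $n^{-A/2}\int(1-\Phi)^{1/2}L'=O(a)$. Now apply Lemma 1. ∎

*Proof of Theorem 1(b).* By Lemma 1, some $1\le w\le8$ has $a_w\ge\max_{j\le8}e_j\ge n^{-r}$. Let $h_u$ be the $H_w$-component of $v\mapsto He_w(v'X)/\sqrt{w!}$, evaluated at $u$.

Since $\mathbb E[He_w(u'X)He_w(v'X)]=w!(u'v)^w$, we have
$$\mathbb Eh_uh_v=b_{ww}\zeta_w(u,v),\qquad \mathbb E\big(h_u-He_w(u'X)/\sqrt{w!}\big)^2=1-b_{ww}\to0.$$
The kernel $\mathbb E[\mathbb I\{u'X>q\}h_v]$ is invariant and lies in $H_w$ as a function of $v$. So it equals $\kappa\zeta_w(u,v)$ for some $\kappa$. Setting $u=v$ and using Lemma 2 gives
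$$\kappa\to\Phi'(z)He_{w-1}(z)/\sqrt{w!}\ne0.$$

Let $h=\sum_v\nu(v)h_v$. It is a polynomial of degree at most $w$ in $X$, with $\mathbb Eh^2\le a_w$ and $\mathbb E[D(q)h]=\kappa a_w$. Since $|D|\le1$, (2) gives
$$|\kappa|a_w\le C\sqrt{a_w}\,\log^4n\;\mathbb E|D(q)|+n^{-A}.$$
Hence $\eta:=\mathbb E|D(q)|/8\ge c\sqrt{a_w}/\log^4n$.

For $0<s\le\eta$, monotonicity gives
$$(F_\nu(q+s)-\alpha)_++(\alpha-F_\nu(q-s))_+\ge|F_\nu(q)-\alpha|-\{F_\nu(q-\eta)-F_\nu(q+\eta)\}.$$
Multiply by the indicator of $\mathcal E$ and take expectations. By Lemma 2 and (8), the right side becomes at least $8\eta-2\eta-O(n^{-A})\ge\eta$. Integrating over $s$ in (7) yields $\Delta\ge c\eta^2$. ∎

*Proof of Corollary 1.* Averaged over $\nu_M$, the inequality in (9) holds with $a=M^{-1}+n^{-r}$. This gives the upper bound.

For the lower bound, $e_1(\nu_M)$ is the squared norm of the mean of $M$ independent centred unit vectors. It has mean $1/M$ and second moment at most $3/M^2$. By the Paley–Zygmund inequality, it exceeds $1/(2M)$ with probability at least $1/12$. Apply (b) with $r+1$ on this event, and the nonnegativity of (7) elsewhere. ∎

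### A.3 Proof of Proposition 1

By (3), some $H_j^{\mathcal S}$ with $1\le j\le t$ contains an $f$ with $\|f\|=1$. Under $\nu_0$, this $f$ has mean zero and second moment $\lambda_j$. On $\mathcal S\iota$ it equals $f(\iota)$. Pairing the tensors in (1) with $f$ and $f\otimes f$ gives
$$e_j\ge f(\iota)^2,\qquad e_{2j}\ge(f(\iota)^2-\lambda_j)^2.$$
So either $e_j\ge\lambda_j/2$ or $e_{2j}\ge\lambda_j^2/4$. The claim follows from (5). ∎

### A.4 Proof of Proposition 2

Let $y$ be large. Call a prime factor of $n$ *large* if it exceeds $y$. Call $n$ *$y$-generic* if:

1. Every large prime factor exceeds $y^2$ and divides $n$ only once.
2. If $p$ is large, and $\ell\ne p$ is a prime that is large or at most $y$, then the multiplicative order of $\ell$ modulo $p$ exceeds $y^{1/4}$.
3. If $k>y$ divides $n$, then every primitive group of degree $k$ either contains the alternating group, or has prime degree and lies in the affine group $\mathrm{AGL}(1,k)$.

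**Lemma 3.** *Let $n$ be $y$-generic. Let $\mathcal S$ be transitive of degree $n'\mid n$, with $\log_2|\mathcal S|\le y^{1/4}$. For every large $p$, the Sylow $p$-subgroup of $\mathcal S$ is normal. It is trivial if $p\nmid n'$.*

*Proof.* We use induction on $n'$, the case $n'=1$ being trivial. Take a system of minimal blocks of size $b>1$, allowing $b=n'$. Let $N$ be the kernel of the action on the blocks. The induction hypothesis applies to $\mathcal S/N$.

A block stabilizer acts primitively on its block. By condition 3 and the bound on $|\mathcal S|$, either $b\le y$, or $b$ is a large prime and this action lies in $\mathrm{AGL}(1,b)$.

Let $P$ be a Sylow $p$-subgroup. By induction, $PN$ is normal in $\mathcal S$. By condition 2,
$$p\nmid|\mathrm{GL}(k,\ell)|\quad\text{for }k\le y^{1/4}\text{ and the primes }\ell\text{ considered there}. \tag{10}$$

Suppose $b\le y$. All prime factors $\ell$ of $|N|$ are then at most $y$. The number of Sylow $\ell$-subgroups of $N$ is prime to $p$, so $P$ normalizes one of them, say $Q$. The Frattini quotient of $Q$ has rank at most $y^{1/4}$, so $P$ acts trivially on it by (10). By Burnside's theorem on coprime automorphisms, $P$ centralizes $Q$. As this holds for every $\ell$, we have $PN=P\times N$. Thus $P$ is characteristic in $PN$, and so normal in $\mathcal S$.

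Suppose instead that $b$ is large. Then $b\nmid|\mathcal S/N|$ by induction. So the elements of $N$ that act by translations on every block form a nontrivial normal Sylow $b$-subgroup $W$ of $\mathcal S$. This settles $p=b$.

If $p\ne b$, then $P$ centralizes the elementary abelian group $W$ by (10). Since $W$ is normal, it acts nontrivially on every block. Hence its centralizer $Z$ in $\mathcal S$ satisfies $Z\cap N=W$. The normal subgroup $Z\cap PN$ therefore equals $P\times W$, and again $P$ is normal.

Finally, suppose $p\nmid n'$. Then $p\nmid|\mathcal S/N|$ by induction. Also $p\nmid|N|$ in both cases, since condition 2 gives $p\nmid b-1$ when $b$ is large. ∎

**Lemma 4.** *For every $\epsilon\in(0,1)$ there is a $\gamma>0$ such that, for large $x$, all but $\epsilon x$ integers $n\le x$ have the following property. For some $y\ge x^\gamma$, the integer $n$ is $y$-generic, and its part $s$ composed of primes at most $y$ satisfies $s\le n^\epsilon$.*

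*Proof.* Choose $J$ large, and then $\gamma$ with $\gamma2^J\le\epsilon^2/8$. Put $y_j=x^{\gamma2^j}$.

By the Turán–Kubilius inequality, the number of prime factors of $n$ in $(y_0,y_J]$ has mean $J\log2+o(1)$ and variance $O(J)$. Since $\log2<1$, all but $O(x/J)$ integers have no prime factor in at least one of the $J$ intervals $(y_j,y_j^2]$.

The logarithm of the part of $n$ composed of primes at most $y_J$ has mean at most $\log y_J+O(1)$. By Markov's inequality, this part exceeds $x^{\epsilon/2}$ for at most $(\epsilon/4+o(1))x$ integers. We may also discard all $n<\sqrt x$.

It remains to show, for each fixed $y=y_j$, that the other requirements exclude $o(x)$ integers.

*Condition 1.* Squares of primes above $y$ divide $O(x/y)$ integers.

*Condition 2.* Put $k=y^{1/4}$. At most $yk^2$ primes $p>y^2$ divide some $\ell^i-1$ with $\ell\le y$ and $i\le k$. They account for at most $xy^{-1/2}$ integers.

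For each $p>y^2$, at most $k^2$ residues have order at most $k$. In each residue class, the sum of $1/\ell$ over $y^2<\ell\le x$ is $O(y^{-2}\log x)$. So offending pairs of large primes account for $O(xk^2y^{-2}\log^2x)=o(x)$ integers.

*Condition 3.* Cameron, Neumann and Teague (1982) show that the number of degrees up to $x$ admitting a primitive group other than the alternating and symmetric groups is $2\pi(x)+O(\sqrt x)$. The main term comes from the degrees $p$ and $p+1$, with $p$ prime.

In prime degree, such a group is affine unless the degree is $11$, $23$, or $(q^d-1)/(q-1)$ for a prime power $q$ (Cameron, 1999). There are $O(\sqrt x)$ such primes up to $x$. Thus every offending divisor either has the form $p+1$ or lies in a set with counting function $O(\sqrt x)$. The latter accounts for $O(x/\sqrt y)$ integers.

Consider $n=(p+1)v$ with $p+1>y$, and fix a small $\eta>0$. By Mertens' theorem, there are $O(x)$ pairs $(p,v)$, and $O(\eta x)$ of them have $p>x^{1-\eta}$.

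The number of prime factors, counted with multiplicity, has normal order $\log\log$ both on the integers (Hardy–Ramanujan) and on the shifted primes $p+1$ (Halberstam, 1956). So, for all but $o(x)$ of the remaining pairs, $n$ has at least $1.8\log\log x$ prime factors. Only $o(x)$ integers up to $x$ have that many. Let $\eta\to0$. ∎

*Proof of Proposition 2.* Take $n$ as in Lemma 4, and put $\delta=\gamma/5$ and $m=n/s$. By Lemma 3, the Sylow subgroups for the large primes form a normal direct product $Q$. Each factor has orbits of size $p$, so the orbits of $Q$ have size $m$. They form an invariant partition into $s$ blocks.

A point stabilizer in $Q$ is a product of subgroups of index $p$ in the Sylow factors, and is therefore normal in $Q$. So $Q$ induces a regular cyclic group on each block. The block stabilizer normalizes this cyclic group, and hence induces at most $m\varphi(m)\le m^2$ permutations. Here $\varphi$ is Euler's function. ∎

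### A.5 Proof of Theorem 2 and the examples

If $\mathcal S$ is intransitive, Proposition 1 gives $\max(e_1,e_2)\ge cn^{-2}$.

Otherwise, apply Proposition 2 with $\epsilon<1/6$, and let $B$ be a block. The restriction $u_B$ of $u=\overline S\iota$ takes at most $s(n/s)^2=n^2/s$ values. By transitivity, $\mathbb E\|u_B\|^2=1/s$. Let $v$ be an independent copy of $u$. Keeping only the event $u_B=v_B$, and applying the Cauchy–Schwarz and Jensen inequalities, gives
$$\|\mathbb Eu_B^{\otimes6}\|^2=\mathbb E(u_B'v_B)^6\ge\frac{(\mathbb E\|u_B\|^6)^2}{n^2/s}\ge s^{-5}n^{-2}.$$
The corresponding squared norm for $\mathcal P$ is at most $\mathbb E(\iota'\overline P\iota)^6=O(n^{-3})$. Restricting the tensors in (1) to $B$ therefore yields
$$e_6\ge\tfrac14n^{-2-5\epsilon}. \tag{11}$$
Since $M_n\le\exp(n^\delta)$ eventually and $\epsilon$ is arbitrary, a diagonal argument gives $\max_{w\le6}e_w\ge n^{-2-o(1)}$ for almost all $n$. Theorem 1(b) proves the lower bound.

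For the upper bound, a random labelling makes $\iota$ uniform on $U$. By (4), $\mathbb Ea_j=\dim H_j^{\mathcal S}/d_j$.

The group in Example 1 is transitive, so $a_1=0$. If $g=\gcd(a-1,n)$, the map $i\mapsto ai+b$ has $g$ fixed points for $n/g$ values of $b$, and none otherwise. Let $\tau(n)$ be the number of divisors of $n$. By the orbit-counting lemma, the number of orbits on $j$-tuples, $j\ge2$, is
$$\frac1{\varphi(n)}\sum_a\gcd(a-1,n)^{j-1}\le\frac1{\varphi(n)}\sum_{g\mid n}\frac ng\,g^{j-1}\le\frac{\tau(n)n^{j-1}}{\varphi(n)}=n^{j-2+o(1)}.$$
By (3), $\mathbb Ea_j\le n^{-2+o(1)}$ for fixed $j$. Lemma 1 and Theorem 1(a), with $r=2$, prove Example 1 and complete the proof of Theorem 2.

The group in Example 2 is 3-transitive. So $a_1=a_2=a_3=0$, and it has at most $n^{j-3}$ orbits on $j$-sets for $j\ge3$. Hence $\mathbb Ea_j=O(n^{-3})$, and we use $r=3$. ∎

### A.6 Proof of Theorem 3

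A 2-homogeneous group is primitive. By the theorem of Cameron, Neumann and Teague, almost no $n$ admits a proper 2-homogeneous subgroup. Proposition 1 and Theorem 1(b) give the lower bound.

For the upper bound, note that almost every $n$ has a divisor $k$ with $16\le k\le\log n$. Let $\mathcal S$ consist of all permutations preserving a partition into $k$ blocks of size $b=n/k$.

For $x=\sqrt n\,u$, let $\delta_i$ be the mean of $x$ on block $i$, and put $p_l=\sum_i\delta_i^l$. Then $p_1=0$. Under $\nu_0$,
$$b^2\,\mathbb Ep_2\asymp n,\qquad\mathbb Ep_3=0,\qquad\mathbb E\max_i\delta_i^4\le n^{-2+o(1)}.$$

Start with a split whose block sums are all $0$ or all in $\{-1,1\}$, according to the parity of $b$. At least eight blocks have the same sum. Change their sums by $\pm2y_1,\dots,\pm2y_4$. This increases $b^2p_2$ by $8\sum_jy_j^2$. By Lagrange's four-square theorem, we can choose integers $y_j=O(\sqrt n)$ such that
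$$|p_2-\mathbb E_{\nu_0}p_2|\le8/b^2,\qquad p_3=O(n/b^3),\qquad\max_i\delta_i^4=O(n^2/b^4).$$
All three bounds are $n^{-2+o(1)}$. Take this split as $\iota$.

The expected product of $a$ signs drawn without replacement from a block with mean $\delta$ is a polynomial $K_a(\delta)$. For fixed $a$, its coefficients are bounded, by the recursion $(b-a)K_{a+1}=b\delta K_a-aK_{a-1}$.

So each entry of $\mathbb E(\overline Sx)^{\otimes w}$ is a symmetric polynomial in the $\delta_i$ whose coefficients have bounded absolute sum. On $p_1=0$, it has the form
$$c_0+c_2p_2+c_3p_3+O(\max_i\delta_i^4),$$
with bounded $c_2$ and $c_3$. The corresponding entry for $\mathcal P$ is the $\nu_0$-average of the same polynomial. The two entries differ by at most $n^{-2+o(1)}$, so $e_w\le n^{-4+o(1)}$ for every fixed $w$. Apply Theorem 1(a) with $r=4$. ∎

### A.7 Proof of Theorem 4

**Lower bound.** If $\mathcal S$ is not 3-homogeneous, Proposition 1 gives $\max_{w\le6}e_w\ge cn^{-6}$. For large $n$, a proper 3-homogeneous group lies in $\mathrm{P\Gamma L}(2,n-1)$, or in $\mathrm{AGL}(d,2)$ with $n=2^d$ (Kantor, 1972; Cameron, 1999).

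In the first case, $|\mathcal S|\le n^3\log_2n$. The identity element alone then gives $e_8\ge1/|\mathcal S|-Cn^{-4}\ge n^{-4}$.

In the second case, index the coordinates by $\mathbb F_2^d$. Let $Q(x)$ be the sum of $x_ax_bx_cx_{a+b+c}$ over the $n(n-1)(n-2)$ ordered triples of distinct points. It is $\mathcal S$-invariant, and a multiple of 24 on sign vectors. For uniform balanced signs, a product of four distinct coordinates has mean $3/((n-1)(n-3))$. So
$$\mathbb EQ=3(n+1)+\frac9{n-3}.$$
As $3(n+1)$ is odd, $|Q(\sqrt n\,\iota)-\mathbb EQ|\ge1/2$. The coefficient tensor of $Q$ has squared norm at most $n^3$, so (1) gives $e_4\ge n^{-7}/4$. Theorem 1(b) now applies in all cases.

**Attainment.** Let $\mathcal S=\mathrm{AGL}(d,2)$. The orbit of a set is determined by the pattern of its *relations*, meaning its non-empty subsets of even size that sum to zero. There is one orbit on 3-sets, and there are two each on 4-sets and 5-sets. There are four on 6-sets: those with no relation, one of size four, one of size six, or three of size four. For every fixed size, the number of orbits is bounded.

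Let $Z_1,\dots,Z_4$ be the sums of the monomials $x_A=\prod_{a\in A}x_a$ over the following families, each divided by the square root of its number of terms:

1. singletons;
2. 4-sets with sum zero;
3. 6-sets with sum zero;
4. unions of three disjoint pairs with equal sums.

These families are disjoint and invariant. Their sizes are of order $n$, $n^3$, $n^5$ and $n^4$. Fix $0<\epsilon<1/4$, and put
$$T_1=\tfrac\pi2\sqrt n,\qquad T_2=n^{3/2-\epsilon},\qquad T_3=T_4=n^{1/2-\epsilon}.$$

**Lemma 5.** *For independent uniform signs $x$, let $\psi(t)=\mathbb E\exp(it'Z)$. Then*
$$\int_{\prod_i[-T_i,T_i]}\big|\psi(t)-\exp(-\|t\|^2/2)\big|\,dt\to0.$$

We first use the lemma to finish the proof. Let $K$ be a Schwartz probability density whose Fourier transform is supported in $[-1,1]$. The sum $\sqrt nZ_1$ is even, and conditioning on $Z_1=0$ gives uniform balanced signs. Fourier inversion yields, uniformly in $m=(m_2,m_3,m_4)$,
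$$\mathbb E\Big[\prod_{i=2}^4T_iK\big(T_i(Z_i-m_i)\big)\,\Big|\,Z_1=0\Big]=(2\pi)^{-3/2}\exp(-\|m\|^2/2)+o(1). \tag{12}$$
In particular, $(Z_2,Z_3,Z_4)$ converges conditionally to $\mathcal N(0,I)$. By Fatou's lemma, its conditional covariance matrix is at least $(1-o(1))I$.

By (3), the functions $1,Z_2,Z_3,Z_4$ therefore span the invariants of degree at most six on balanced signs. Likewise, $1$ and $Z_2$ span those of degree at most five.

Let $m_i$ be the conditional mean of $Z_i$. Products of four and six distinct balanced signs have means $O(n^{-2})$ and $O(n^{-3})$, so $m_i=o(1)$. By (12) and the rapid decay of $K$, the event
$$|Z_2-m_2|\le n^{-3/2+2\epsilon},\qquad |Z_3-m_3|,\ |Z_4-m_4|\le n^{-1/2+2\epsilon}$$
has conditional probability at least $cn^{-5/2}$. If $\sqrt n\,\iota$ lies in this event, (4) gives $a_j\le Cn^{-7+4\epsilon}$ for $1\le j\le6$.

For $7\le j\le14$, the basis in (4) has bounded size. Its elements have comparable $L^2$ norms under independent and balanced signs: by irreducibility, it suffices to check this on one defining product. Since $\mathbb P(Z_1=0)\asymp n^{-1/2}$, (2) shows that they are all at most $n^{2\epsilon}$ in absolute value, except with negligible conditional probability.

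Hence some labelling has $a_j\le Cn^{-7+4\epsilon}$ for all $1\le j\le14$. Apply Lemma 1 and Theorem 1(a) with $r=7$, and let $\epsilon\to0$. ∎

### A.8 Proof of Lemma 5

Put $\delta=\epsilon/8$, $P=t'Z$ and $q_i=\deg Z_i$. All estimates are uniform in $t$. We begin with two observations.

*A variance bound.* Let $f$ be homogeneous and multilinear of degree $q\le6$, with $N$ monomials and coefficients $\pm N^{-1/2}$. Let $N_k$ be the largest number of monomials containing a given $k$-set. Put $\eta(f)=\max_{0<k<q}N_kN_{q-k}/N$, with $\eta(f)=0$ if $q=1$. For two such polynomials and any index set $J$,
$$\operatorname{Var}\sum_{a\in J}\partial_af\,\partial_ag\le C\big(\eta(f)+\eta(g)\big). \tag{13}$$

Indeed, the sum equals $\sum_{A,B}f_Ag_B|A\cap B\cap J|\,x_{A\triangle B}$. Fix $k=|A\cap B|\ge1$. Let $M_f$ be the matrix with entry $|f_{E\cup E'}|$ for disjoint sets $E,E'$ of sizes $k$ and $q-k$, and zero otherwise. The terms with this $k$ have $L^2$ norm at most a constant times the Frobenius norm of $M_f'M_g$. They are constant unless $k$ is less than one of the degrees, say that of $f$. In that case $\|M_f\|_{\rm op}^2\le\eta(f)$ by the Schur test, while $M_g$ has bounded Frobenius norm. This proves (13).

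For $Z_2$ and $Z_3$, we have $N_k=O(n^{q-1-k})$. For $Z_4$, the numbers $N_1,\dots,N_5$ are of order at most $n^3,n^2,n,n,1$. Thus $\eta(Z_i)=O(1/n)$ for all $i$.

*A decay criterion.* Suppose a polynomial of degree at most six in at most $2n$ independent signs can be written as
$$P_0+\sum_{a\in J}\ell_ax_a+R,$$
where $P_0$ and the $\ell_a$ do not involve $x_J$. Suppose that $\|R\|_2=O(n^{-\delta})$. Suppose also that, except with negligible probability, $\max_a|\ell_a|\le2$ and $\sum_a\ell_a^2\ge cn^\delta$. Then its characteristic function at 1 is negligible.

To see this, expand $\exp(iR)$ to a fixed order $k$. By hypercontractivity, the expected remainder is $O(n^{-k\delta})$. The Taylor polynomial has $n^{O(k)}$ monomials with bounded coefficients, each involving at most $6k$ variables. For each monomial, averaging over the other variables in $J$ produces factors $\cos\ell_a$. Their product is $O(\exp(-cn^\delta))$ outside the negligible event. As $k$ is arbitrary, the criterion follows.

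We now split the domain into three ranges.

*Range 1: $\|t\|\le n^{2\delta}$.* Write $t=s\theta$ with $\|\theta\|=1$. Put $G=\theta'Z$ and $\Gamma_a=\sum_i\theta_i\partial_aZ_i/q_i$, so that $G=\sum_ax_a\Gamma_a$. Both $\Gamma_a$ and $\partial_aG$ are independent of $x_a$ and have $L^3$ norm $O(n^{-1/2})$. A Taylor expansion in each $x_a$ gives
$$\frac d{ds}\mathbb E\exp(isG)=-s\,\mathbb E\Big[\exp(isG)\sum_a\Gamma_a\partial_aG\Big]+O(s^2n^{-1/2}).$$
The inner sum has mean one, and variance $O(1/n)$ by (13). Solving the differential equation gives
$$|\psi(t)-\exp(-s^2/2)|\le C(1+s)^3n^{-1/2}.$$
This range contributes $O(n^{14\delta-1/2})=o(1)$. Outside it, the Gaussian term is negligible. The domain has polynomial volume, so it remains to show that $\psi$ is negligible there too.

*Range 2: $\|t\|>n^{2\delta}$ and $|t_2|\le n^{1/2-\delta}$.* Choose a set $J$ of size $\lceil n^{1+\delta}/\|t\|^2\rceil\ge n^\delta/4$. Let $R$ collect the monomials of $P$ with at least two variables in $J$. This determines $P_0$ and the $\ell_a$. Since $\mathrm{AGL}(d,2)$ is 2-transitive,
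$$\|R\|_2\le C\|t\|\,|J|/n=O(n^{-\delta}).$$
Each $\ell_a$ differs from $t_1/\sqrt n\in[-\pi/2,\pi/2]$ by a polynomial of $L^2$ norm $O(n^{-\delta})$.

The sum $\sum_{a\in J}(\partial_aP)^2$ has mean at least $|J|\,\|t\|^2/n\ge n^\delta$. Each term has variance $O(\|t\|^4/n^2)$. By 2-transitivity, all covariances between distinct terms are equal. By (13), applied to the full index set, they are at most $C\|t\|^4/n^3$. So the variance of the sum is $O(1/|J|)$ times its squared mean.

Finally, $\ell_a=\partial_aP-\partial_aR$ and $\mathbb E\sum_a(\partial_aR)^2=O(n^{-2\delta})$. By (2), the decay criterion applies.

*Range 3: $|t_2|>n^{1/2-\delta}$.* Let $\theta$ be the common coefficient of the monomials of $t_2Z_2$. Then $cn^{-1-\delta}\le|\theta|\le Cn^{-8\delta}$.

Choose a subspace $W\subset\mathbb F_2^d$ of size $w\asymp n^{-2\delta}/|\theta|$, so that $cn^{6\delta}\le w\le Cn^{1-\delta}$. Let $W,W_1,W_2,W_3$ be its cosets in a subspace of size $4w$. Choose $J\subset W$ of size $\lceil n^{5\delta}\rceil$.

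Introduce independent copies $x^*$ of the signs on $W_1$, $W_2$ and $W_3$. Let $\widetilde P$ be the alternating sum of the eight versions of $P$ obtained by using $x$ or $x^*$ on each of these cosets. Three applications of Cauchy–Schwarz give
$$|\psi(t)|^8\le\mathbb E\exp(i\widetilde P).$$
Only monomials meeting all three cosets survive. So $Z_1$ disappears, and $t_2Z_2$ becomes $\sum_{a\in W}\ell_ax_a$, where
$$\ell_a=\theta\sum_{\substack{b_j\in W_j\\ b_1+b_2+b_3=a}}\ \prod_{j=1}^3(x_{b_j}-x^*_{b_j}).$$
Here $\mathbb E\ell_a^2=8\theta^2w^2\asymp n^{-4\delta}$, so $\sum_{a\in J}\ell_a^2$ has mean of order $n^\delta$.

The polynomial $\sum_{a\in J}\ell_ax_a$ has $8|J|w^2$ monomials, and $N_k=O(w^{3-k})$. By (13), the variance of $\sum_{a\in J}\ell_a^2$ is therefore $O(1/|J|)$ times its squared mean.

Let $R$ collect the terms of $\widetilde P$ that come from $Z_3$ and $Z_4$ and involve $x_J$. Then
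$$\|R\|_2\le CT_3\sqrt{|J|/n}=O(n^{-\delta}).$$
By (2), the decay criterion applies to $\widetilde P$. ∎

### A.9 Proof of Theorem 5

The power averaged over $\alpha$ is one minus the expected $p$-value. If $u'\iota=\rho$, then $(\iota-u)'X\sim\mathcal N(\mu(1-\rho),2(1-\rho))$. So the expected $p$-value is $\mathbb Ek(\iota'\overline S\iota)$, where
$$k(\rho)=\Phi\big(-\mu\sqrt{(1-\rho)/2}\big).$$
The value $k(1)=1/2$ accounts for the randomization.

The derivative of $k$ is a positive multiple of $\exp(\mu^2\rho/4)(1-\rho)^{-1/2}$. Hence $k(\rho)=k(0)+\sum_{w\ge1}\kappa_w\rho^w$ on $[-1,1]$, with positive summable coefficients. This proves the identity. For the MC test, the same calculation gives
$$\overline\Delta_{\rm MC}(M)=\frac{1/2-\mathbb Ek(\iota'\overline P\iota)}M\le\frac1{2M}.$$

It remains to extend the bounds on $e_w$. The proof of Proposition 1 needs only $\lambda_j\ge cn^{-j}$ for fixed $j$. If the entries of $\iota$ are sampled with replacement, a defining product has mean square $(2/n)^j$. Sampling without replacement changes this by at most $n^{-j-1+o(1)}$. So the bound on $\lambda_j$ still holds.

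The proof of (11) needs only $\mathbb E(\iota'\overline P\iota)^6\le n^{-3+o(1)}$. This follows from the bounded-differences inequality for permutations, since a transposition changes the leak by at most $n^{-1+o(1)}$.

Thus the lower bounds on $e_w$ in A.5 and A.6 remain valid. Finally, the classification quoted in A.7 shows that no proper subgroup is 4-homogeneous for large $n$. Proposition 1 with $t=4$ gives the bound $cn^{-8}$. ∎

## References

R. Berkowitz. A local limit theorem for cliques in $G(n,p)$. arXiv:1811.03527, 2018.

P. J. Cameron. *Permutation Groups*. Cambridge University Press, 1999.

P. J. Cameron, P. M. Neumann, and D. N. Teague. On the degrees of primitive permutation groups. *Mathematische Zeitschrift*, 180:141–149, 1982.

P. J. Cameron and C. E. Praeger. Block-transitive $t$-designs, II: large $t$. In *Finite Geometry and Combinatorics*. Cambridge University Press, 1993.

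J. H. Chung and D. A. S. Fraser. Randomization tests for a multivariate two-sample problem. *Journal of the American Statistical Association*, 53:729–735, 1958.

P. Delsarte. An algebraic approach to the association schemes of coding theory. *Philips Research Reports Supplements*, 10, 1973.

M. Dwass. Modified randomization tests for nonparametric hypotheses. *Annals of Mathematical Statistics*, 28:181–187, 1957.

P. Erdős and S. S. Wagstaff. The fractional parts of the Bernoulli numbers. *Illinois Journal of Mathematics*, 24:104–112, 1980.

Y. Filmus. An orthogonal basis for functions over a slice of the Boolean hypercube. *Electronic Journal of Combinatorics*, 23(1), 2016.

H. Halberstam. On the distribution of additive number-theoretic functions (III). *Journal of the London Mathematical Society*, 31:14–27, 1956.

J. Hemerik and J. J. Goeman. Exact testing with random permutations. *TEST*, 27:811–825, 2018.

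K.-H. Jöckel. Finite sample properties and asymptotic efficiency of Monte Carlo tests. *Annals of Statistics*, 14:336–347, 1986.

W. M. Kantor. $k$-homogeneous groups. *Mathematische Zeitschrift*, 124:261–265, 1972.

Y. Kim and I. Kim. When do generalized permutation tests achieve optimal power? A dispersion characterization. arXiv:2606.00578, 2026.

N. W. Koning. More power by using fewer permutations. arXiv:2307.12832, 2023.

N. W. Koning and J. Hemerik. More efficient exact group-invariance testing: using a representative subgroup. arXiv:2202.00967, 2022.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

A. Ramdas, R. F. Barber, E. J. Candès, and R. J. Tibshirani. Permutation tests using arbitrary permutation distributions. *Sankhya A*, 85:1156–1177, 2023.

A. Sah and M. Sawhney. Local limit theorems for subgraph counts. *Journal of the London Mathematical Society*, 105:950–1011, 2022.

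K. B. Stolarsky. Sums of distances between points on a sphere. II. *Proceedings of the American Mathematical Society*, 41:575–582, 1973.
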